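# Conditional variance estimation without absolute regularity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fan & Yao (1998) showed that, for absolutely regular data, a conditional variance can be estimated as accurately as if the twice differentiable regression function were known. We study how far their smoothness and mixing assumptions can be relaxed together. We consider stationary data with a scalar covariate, a regular design and subexponential errors, whose maximal correlation at lag $j$ is $O(j^{-\gamma})$. For a regression function of Hölder order $s<1/2$ and a variance function of order $\nu\geq1$, we find the pointwise minimax exponent for every $\gamma>0$. It involves a term that is absent for independent data and changes form at $\gamma=1/2$. When $\nu=2$, the known-mean estimator can be matched if $s>\max\{1/5,\,1/(3+5\gamma)\}$, and below this threshold not even its rate is uniformly attainable. If the data are also absolutely regular, however slowly, the new term disappears and the threshold is $1/5$. The upper bounds rest on a moment inequality for bilinear forms of $\rho$-mixing sequences.

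*Some key words*: Absolute regularity; Conditional variance; Maximal correlation; Minimax lower bound; Strong mixing; $U$-statistic.

## 1. INTRODUCTION

The variability of a time series has to be measured around a mean that is itself unknown. A rapidly oscillating mean is difficult to tell from noise, and serial dependence adds to the difficulty, because a pattern that persists throughout the sample need not be permanent.

Let $\{(X_i,Y_i)\}$ be a strictly stationary bivariate process, and write

$$Y_i=m(X_i)+e_i,\qquad E(e_i\mid X_i)=0,\qquad E(e_i^2\mid X_i)=\sigma^2(X_i).\tag{1·1}$$

We wish to estimate $\sigma^2$ at one point, taken to be $0$, from $n$ observations. If $m$ were known, we could smooth the $e_i^2$. We call the result the benchmark, and call an estimator adaptive if it is asymptotically equivalent to the benchmark.

Fan & Yao (1998) proved that smoothing squared residuals achieves the limiting distribution of the benchmark. They assumed that $m$ and $\sigma^2$ are twice differentiable and that the process is absolutely regular at a polynomial rate, and they noted that neither the smoothness of $m$ nor the mixing rate is minimal. The central limit theorem in their proof requires only strong mixing, whereas the effect of estimating $m$ is controlled through $U$-statistic inequalities for absolutely regular sequences. This raises the question whether absolute regularity belongs to the problem or only to the proof.

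For independent data the role of smoothness is understood. Suppose that $m$ and $\sigma^2$ have Hölder orders $s$ and $\nu$. Wang et al. (2008) found the minimax rate for equispaced designs. Shen et al. (2020) showed that for random designs the minimax error is of order $n^{-\min(\kappa_1,\kappa_2)}$, where

$$\kappa_1=\frac{\nu}{2\nu+1},\qquad \kappa_2=\frac{4s\nu}{4s\nu+2s+\nu}.\tag{1·2}$$

The benchmark has exponent $\kappa_1$. When $\nu=2$, this exponent is attainable for either design exactly when $s\geq1/5$.

In this paper we suppose that the maximal correlation between past and future at lag $j$ is $O(j^{-\gamma})$. This implies strong mixing but not absolute regularity. Under the regularity conditions of Appendix 1, for $s<1/2$ and $\nu\geq1$, the benchmark behaves as it does for independent data, but the minimax exponent becomes

$$\kappa=\min(\kappa_1,\kappa_2,\kappa_3),\qquad \kappa_3=\frac{2s(1+\gamma)}{1+s+s\max(1,2\gamma)}.\tag{1·3}$$

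Adding absolute regularity, at any rate, removes $\kappa_3$. This qualitative assumption can therefore be worth a power of $n$. We know of no earlier minimax separation of this kind between the two mixing conditions.

The estimator and the theorems are given in § 2, and § 3 relates them to earlier work. The processes behind the lower bounds are constructed in § 4. Conditions and proofs are in the two appendices.

## 2. MAIN RESULTS

### 2·1. *The estimator*

Throughout, $0<s<1/2$, $\nu\geq1$ and $\gamma>0$. Put $d=\lceil\nu\rceil-1$ and $u(t)=(1,t,\ldots,t^d)^{\rm T}$. Let $W$ be a symmetric density, Lipschitz on the real line and supported in $[-1,1]$. The benchmark $\tilde\sigma^2$ is the first coordinate of the vector $\alpha$ that minimises

$$\sum_{i=1}^n\{e_i^2-\alpha^{\rm T}u(X_i/h)\}^2W(X_i/h).\tag{2·1}$$

For $\nu=2$ this is the local linear benchmark of Fan & Yao (1998).

Discarding at most three observations, which affects none of the expansions below, we take $n$ to be a multiple of four. Split the times into consecutive quarters $Q_1,\ldots,Q_4$, and put $\Pi=(Q_1\times Q_3)\cup(Q_2\times Q_4)$. For a second bandwidth $b$ and each integer $c$, let $1_c$ be the indicator of the cell $[cb,(c+1)b)$. Our estimator $\hat\sigma^2$ is the first coordinate of the minimiser of

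$$\sum_{(i,j)\in\Pi}\sum_c1_c(X_i)1_c(X_j)\{\tfrac12(Y_i-Y_j)^2-\alpha^{\rm T}u(cb/h)\}^2W(cb/h).\tag{2·2}$$

Either estimator is set to zero if its minimiser is not unique.

Squared differences of observations with close covariates were used by Müller, Schick & Wefelmeyer (2003), Robins et al. (2008) and Shen et al. (2020). The added feature of (2·2) is the choice of $\Pi$. Paired observations are far apart in time, and yet every observation has the same number of potential partners, so that no efficiency is lost.

### 2·2. *The minimax exponent*

Consider the past $\{(X_i,Y_i):i\leq0\}$ and the future $\{(X_i,Y_i):i\geq j\}$. Let $\rho(j)$ be the supremum of the correlations between their square-integrable functions. Let $\beta(j)$ be the total variation distance between their joint law and the product of their laws. Absolute regularity means that $\beta(j)\to0$.

Let $\mathcal P$ be the class of stationary processes satisfying Conditions 1–4 of Appendix 1, the last of which is $\rho(j)\leq Lj^{-\gamma}$. Fix any positive sequence $\bar\beta_j\to0$, and let $\mathcal P_\beta$ consist of the members of $\mathcal P$ with $\beta(j)\leq\bar\beta_j$ for all $j$.

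**THEOREM 1.** (i) *For some $c_*>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P}\ {\rm pr}\{|T_n-\sigma^2(0)|\geq c_*n^{-\kappa}\}\geq\tfrac14,$$

*where the infimum is over all estimators.*

(ii) *Suppose that $0<\kappa'\leq\min(\kappa_1,\kappa_2)$ and $\kappa'<\kappa_3$. If $h=n^{-\kappa'/\nu}$ and $b=n^{-\kappa'/(2s)}$, then $\hat\sigma^2-\sigma^2(0)=O_p(n^{-\kappa'})$ uniformly over $\mathcal P$.*

(iii) *Both statements hold for $\mathcal P_\beta$ with $\kappa_3$ replaced by $\infty$.*

*Remark* 1. The bounds agree up to a constant when $\kappa_3>\min(\kappa_1,\kappa_2)$, which is always so if $\gamma\geq1$. Otherwise they agree up to a factor $n^\epsilon$, for every $\epsilon>0$. The bandwidths depend on the parameters of the class, and we do not consider their selection from the data.

*Remark* 2. The processes that produce $\kappa_3$ have independent uniform covariates, bounded responses and constant conditional variance. The loss is thus due to the dependence of the errors alone.

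### 2·3. *Efficiency*

Define

$$s^*=\frac{\kappa_1}{2\min(1,\,1+\gamma-\kappa_1)},\tag{2·3}$$

so that $s^*=\max\{1/5,\,1/(3+5\gamma)\}$ when $\nu=2$. Since $s^*<1/2$, smoother regression functions are covered by the positive statements below. Put $w=Wu$ and $\Gamma=\int Wuu^{\rm T}$, and let $W^*$ be the first coordinate of $\Gamma^{-1}w$.

**THEOREM 2.** *Let $h$ be a constant multiple of $n^{-1/(2\nu+1)}$.*

(i) *If $s>s^*$ and $b=n^{-\lambda}$ with $\kappa_1/(2s)<\lambda<\kappa_1/(2s^*)$, then $\hat\sigma^2-\tilde\sigma^2=o_p(n^{-\kappa_1})$ uniformly over $\mathcal P$. If $s<s^*$, no estimator has error $O_p(n^{-\kappa_1})$ uniformly over $\mathcal P$.*

(ii) *Statement* (i) *holds for $\mathcal P_\beta$ with $s^*$ replaced by $\kappa_1/2$.*

(iii) *Whatever the value of $s$, consider a process in $\mathcal P$ for which $v(z)={\rm var}(e_i^2\mid X_i=z)$ is continuous at $0$. Then, in distribution,*

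$$(nh)^{1/2}\Big\{\tilde\sigma^2-\int W^*(t)\sigma^2(ht)\,dt\Big\}\to N\Big(0,\ \frac{v(0)}{p(0)}\int W^*(t)^2dt\Big),$$

*where $p$ is the density of $X_i$.*

For $\nu=2$ we have $W^*=W$, and (iii) gives the asymptotic variance in Theorem 1 of Fan & Yao (1998). We do not settle adaptivity at the threshold itself.

### 2·4. *A single process*

The least favourable processes in Theorem 1 change with $n$, whereas Fan & Yao (1998) keep the process fixed. The obstruction persists in their formulation.

**THEOREM 3.** *Let $\gamma\leq1/2$ and $\kappa'>\kappa_3$. For every sequence of estimators $T_n$ there is one process in $\mathcal P$, with independent uniform covariates, bounded responses and constant conditional variance, for which*

$$\limsup_{n\to\infty}{\rm pr}\{|T_n-\sigma^2(0)|>n^{-\kappa'}\}\geq\tfrac12.$$

For example, let $\nu=2$, $\gamma<2/5$ and $1/5<s<1/(3+5\gamma)$. By Theorem 2(ii), one estimator is adaptive at every absolutely regular member of $\mathcal P$. By Theorem 3, no estimator attains even the rate $n^{-2/5}$ at every member of $\mathcal P$.

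## 3. RELATION TO OTHER WORK

### 3·1. *Residual-based and difference-based estimators*

Hall & Carroll (1989) smoothed the squared residuals from a rate-optimal estimator of $m$ and obtained the exponent $\min\{\kappa_1,\,2s/(2s+1)\}$. Wang et al. (2008) showed that for independent errors this is not optimal, because differencing does better. As $\gamma\to0$, the exponent (1·3) tends to that of Hall & Carroll. Their exponent is therefore the best that can be guaranteed across all polynomial rates of $\rho$-mixing.

Aronow & Lopatto (2026) and Dobriban et al. (2026) have recently advanced the theory for a constant variance and multivariate random designs, with independent observations. The lower bound $n^{-\kappa_2}$ is due to Shen et al. (2020), whose least favourable design density has gaps. We include a short proof for a uniform design. In it, and in § 4, we use bumps whose squares sum to one, a device also used by Aronow & Lopatto (2026).

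### 3·2. *Mixing conditions*

It is well known that $\rho$-mixing does not imply absolute regularity; see Bradley (2005). The maximal correlation of many independent pairs is only the largest of the individual ones (Witsenhausen, 1975), while total variation distances accumulate (Peyre, 2010, Example 1.3.4). Example 1 below turns this fact into a statistical obstruction. Example 2, which is needed when $\gamma>1/2$, uses an additional cancellation.

Inequalities for $U$-statistics of dependent data commonly assume absolute regularity, following Yoshihara (1976). Dehling & Wendler (2010) allow strong mixing for a fixed kernel that satisfies a continuity condition. The kernel in (2·2) is discontinuous and has growing rank, and Lemma 3 in Appendix 2 is designed for this case.

## 4. LEAST FAVOURABLE PROCESSES

Let the $X_i$ be independent and uniform on $[-1,1]$. For each integer $c$, called a site, put

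$$\psi_c(z)=\cos\{\pi(z/b-c)/2\}\,1(|z/b-c|\leq1),$$

so that $\sum_c\psi_c^2=1$. We say that time $i$ visits the sites $\lfloor X_i/b\rfloor$ and $\lfloor X_i/b\rfloor+1$. A given time visits a given site with probability at most $b$, and never visits two sites of the same parity. Each visit produces an outcome $\eta_{i,c}\in\{-1,1\}$, and

$$Y_i=\sum_c\psi_c(X_i)\eta_{i,c},\tag{4·1}$$

the sum being over the two visited sites. We put $a=b^s$ and assume that $a\leq1/8$.

*Example* 1. Independently of the design and of one another, let the links $(i,i+1)$ be marked as resets with probability $1/N$. The resets cut time into epochs. In each epoch, each site carries a sign $\theta_c$. Given all these variables, the $\eta_{i,c}$ are independent with means $a\theta_c$.

There are two versions of the process. In the *fixed* version, the signs are nonrandom and common to all epochs, so that

$$m=a\sum_c\theta_c\psi_c,\qquad\sigma^2\equiv1-a^2.\tag{4·2}$$

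In the *redrawn* version, the signs are independent and fair across sites and epochs, so that

$$m\equiv0,\qquad\sigma^2\equiv1.\tag{4·3}$$

A sample lying within one epoch cannot distinguish the redrawn version from a fixed version with randomly chosen signs. Informally, a site is visited about $Nb$ times per epoch, and each visit carries information $a^2$ about its sign. The maximal correlation is therefore at most of order $a^2Nb$, however many sites there are. Equating this with $N^{-\gamma}$ gives $\kappa_3$ for $\gamma\leq1/2$.

*Example* 2. Let $1\leq\ell\leq N$. Now mark the links independently as breaks with probability $1/\ell$, and mark each break independently as a reset with probability $\ell/N$. The breaks cut time into blocks. To each pair of distinct blocks, and each of the two parities of sites, attach an independent variable $\zeta$ with density $16\cos^2(8\pi z)$ on $[-1/16,1/16]$.

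Two consecutive visits to a site within an epoch are given a coupling $\tau$. If they lie in the same block, then $\tau=0$. Otherwise $\tau=\zeta$ in the fixed version and $\tau=\zeta-a^2$ in the redrawn version, where $\zeta$ is the variable attached to their two blocks and to the parity of the site. Thus $|\tau|\leq1/8$.

Given the design, marks, couplings and signs, outcomes are independent across sites and epochs. Suppose that a site with sign $\theta$ has $k$ visits in an epoch, with couplings $\tau_1,\ldots,\tau_{k-1}$. Its outcomes $y_1,\ldots,y_k$ have probability $2^{-k}D_\theta(y_1,\ldots,y_k)$, where

$$D_\theta(y_1,\ldots,y_k)=\sum_{\mathcal M}\ \prod_{\{i,i+1\}\in\mathcal M}\tau_iy_iy_{i+1}\prod_{i\text{ not covered by }\mathcal M}(1+a\theta y_i)\tag{4·4}$$

and $\mathcal M$ ranges over the sets of disjoint adjacent pairs. This is a monomer–dimer polynomial (Heilmann & Lieb, 1972). The ratios $R_i=D_\theta(y_1,\ldots,y_i)/D_\theta(y_1,\ldots,y_{i-1})$ satisfy

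$$R_1=1+a\theta y_1,\qquad R_i=1+a\theta y_i+\tau_{i-1}y_{i-1}y_i/R_{i-1},\tag{4·5}$$

so by induction they lie in $[1/2,3/2]$. Averaging (4·4) over $y_i=\pm1$ removes the terms in which $i$ is covered and replaces $1+a\theta y_i$ by one. Hence (4·4) defines a probability law, every outcome has mean $a\theta$, and (4·2) and (4·3) remain true. Example 1 is the case in which all couplings vanish.

The shift $-a^2$ cancels, to first order, the correlation created by the shared sign. The variables $\zeta$ hide this shift, because a sample involves only about $(n/\ell)^2$ of them.

*Example* 3. Put $n_k=2^{k^2}$, $N_k=kn_k$ and $b_k=N_k^{-(1+\gamma)/(1+2s)}$. For every $k\geq1$ with $b_k^s\leq1/8$, let $Y_i^{(k)}$ follow either version of Example 1 with parameters $(N_k,b_k)$. The components share the design and are otherwise independent. The process $Y_i=\sum_k2^{-k}Y_i^{(k)}$ is used to prove Theorem 3.

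## APPENDIX 1

### *Regularity conditions*

Fix $L\geq10$.

*Condition* 1. The density $p$ of $X_i$ satisfies $p(0)\geq1/L$ and is Lipschitz on $[-1,1]$ with constant $L$. The covariates at any four or fewer distinct times have a joint density bounded by $L$.

*Condition* 2. On $[-1,1]$ we have $|m(y)-m(z)|\leq L|y-z|^s$. On the same interval, $\sigma^2$ and its first $d$ derivatives are bounded by $L$, and its $d$th derivative is Hölder of order $\nu-d$ with constant $L$.

*Condition* 3. For all $i,j,k,l$, we have $E\{\exp(|e_i|/L)\mid X_i,X_j,X_k,X_l\}\leq2$.

*Condition* 4. For all $j\geq1$, we have $\rho(j)\leq Lj^{-\gamma}$.

*Remark* 3. The joint density bound and Conditions 3 and 4 are not implied by the conditions of Fan & Yao (1998), so our upper bounds do not contain their theorem. Our lower bounds apply to every larger class, including the one in which Condition 4 is imposed on the strong mixing coefficients.

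## APPENDIX 2

### *Proofs*

Constants $C$ may depend on $s,\nu,\gamma,L,W$ and on fixed auxiliary parameters, but not on $n$ or the process. We take $n$ large. Except in the proof of Theorem 2(iii), order symbols are uniform over the class concerned. For a function $f$ of one observation we write $f_i=f(X_i,Y_i)$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices and bilinear forms.

**LEMMA 1.** *Under Condition 4, let $\xi$ be a vector-valued function of one observation with mean zero. For $q\geq2$,*

$$E\|\xi_1+\cdots+\xi_k\|^q\leq C_q\{(kE\|\xi\|^2)^{q/2}+kE\|\xi\|^q\},$$

*where $C_q$ does not depend on the dimension.*

*Proof.* For scalars this is the Rosenthal inequality of Shao (1995, Theorem 1.1), which has the stated form when $\sum_i\rho^{2/q}(2^i)<\infty$. Apply it to $\langle g,\xi_i\rangle$ and average over a standard normal vector $g$. We have $E_g|\langle g,x\rangle|^q=c_q\|x\|^q$, and Minkowski's inequality gives $E_g(E\langle g,\xi\rangle^2)^{q/2}\leq c_q(E\|\xi\|^2)^{q/2}$. □

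The next lemma is a matrix form of the doubling argument of Ibragimov (1975).

**LEMMA 2.** *Let $q\geq4$ be an integer and let $x_1,\ldots,x_k$ be random positive semidefinite matrices. Suppose that, for each $i$, the maximal correlation between $(x_1,\ldots,x_i)$ and $(x_{i+1},\ldots,x_k)$ is at most $\rho_0=2^{-q^2}$. Then*

$$E\,{\rm tr}\Big(\sum_ix_i\Big)^q\leq C_qk^2\Big\{\max_iE\,{\rm tr}\,x_i^q+{\rm tr}\Big(\sum_iEx_i\Big)^q\Big\}.$$

*Proof.* Let $\mu^q={\rm tr}(\sum_iEx_i)^q$. Let $x$ and $y$ be sums over adjacent intervals of indices, and suppose that $E\,{\rm tr}\,x^q\leq A^q$ and $E\,{\rm tr}\,y^q\leq A^q$, where $A\geq\mu/\rho_0$. We show that $E\,{\rm tr}(x+y)^q\leq4A^q$. The lemma then follows after $\lceil\log_2k\rceil$ doublings.

Let $y'$ be a copy of $y$ independent of $x$. Bounding covariances entry by entry and applying the Cauchy–Schwarz inequality, we obtain

$$E\,{\rm tr}(x^{q/2}y^{q/2})\leq E\,{\rm tr}\{x^{q/2}(y')^{q/2}\}+\rho_0A^q.$$

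The spectral decompositions of $x$ and $y'$, with the inequality of arithmetic and geometric means, give

$$2\,{\rm tr}\{x^{q/2}(y')^{q/2}\}\leq{\rm tr}(x^{q-1}y')+{\rm tr}\{x(y')^{q-1}\}.$$

By independence and Hölder's inequality, each term on the right has mean at most $A^{q-1}\mu$. Hence $E\,{\rm tr}(x^{q/2}y^{q/2})\leq2\rho_0A^q$.

The inequality of Lieb & Thirring (1976) states that ${\rm tr}(yzy)^t\leq{\rm tr}(y^tz^ty^t)$ for positive semidefinite $y,z$ and $t\geq1$. Taking $z=x^2$ and $t=q/4$, we find that the Schatten $(q/2)$-norm of $xy$, raised to the power $q/2$, is at most ${\rm tr}(x^{q/2}y^{q/2})$.

Up to a cyclic permutation, every mixed product in the expansion of $(x+y)^q$ contains the factor $xy$. By Hölder's inequality for traces and for expectations, its expected trace is at most $(2\rho_0)^{2/q}A^q$. Therefore

$$E\,{\rm tr}(x+y)^q\leq\{2+2^q(2\rho_0)^{2/q}\}A^q\leq4A^q.\qquad\square$$

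For the upper bounds we suppose that, for some $c_1>0$ and an auxiliary sequence $\delta$,

$$h\leq n^{-c_1},\quad nh\to\infty,\quad b=o(h),\quad n^2bh\geq1,\quad (nh)^{-1}\leq\delta\leq1.\tag{A2·1}$$

Only the cells with $|cb|\leq h$ matter, and there are at most $3h/b\leq3n^2$ of them. Call a vector $f=(f^c)$ indexed by these cells admissible if $|f^c(X_i,Y_i)|\leq C(1+e_i^2)1_c(X_i)$. For an interval of times $I$, write $S_I=\sum_{i\in I}(f_i-Ef)$, and define $T_I$ likewise from a second admissible vector $g$.

The coordinates of $f$ have disjoint supports, so $E\|f\|^q\leq C_qh$, and $E\langle x,f\rangle^2\leq Cb$ for unit vectors $x$. Lemma 1 gives, whenever $|I|\leq l$ and $l\geq1/h$,

$$E\|S_I\|^{2q}\leq C_q(lh)^q\quad(q\geq1),\qquad\|E(S_IS_I^{\rm T})\|\leq C|I|b.\tag{A2·2}$$

The same bounds hold for $T_I$.

**LEMMA 3.** *Assume Conditions 1, 3 and 4 and* (A2·1). *Let $f$ and $g$ be admissible, and let $(A,B)$ be $(Q_1,Q_3)$ or $(Q_2,Q_4)$. For every $\epsilon>0$,*

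$$\frac{(E\langle S_A,T_B\rangle^2)^{1/2}}{n^2bh}\leq C\Delta,\qquad\Delta=(n^2bh)^{-1/2}+\delta+\frac{n^{\epsilon-1-\gamma}}{b\,\delta^{(\gamma-1/2)_+}}.$$

*Over $\mathcal P_\beta$, we have $\langle S_A,T_B\rangle/(n^2bh)=O_p\{(n^2bh)^{-1/2}\}$.*

*Proof.* If $S_A$ and $T_B$ were independent, (A2·2) would give $E\langle S_A,T_B\rangle^2\leq Cn^2bh$. Their joint law is within $\beta(n/4)$ of the product law, which proves the last assertion.

For the first assertion we may assume that $\epsilon\leq c_1\gamma$. Put $R=\lceil n^{\epsilon/2}\rceil$ and $l_r=\lceil n\delta\rceil R^r$. Partition $A$ into consecutive intervals $I$ of length $l_r$, and $B$ into consecutive intervals $J$ of length $l_{r'}$, the last interval of each being possibly shorter. Define

$$\Psi(r,r')^2=\sum_{I,J}E\langle S_I,T_J\rangle^2.$$

The first $r$ with $l_r\geq n/4$ is at most $1+2/\epsilon$, and for this $r$ the quantity $\Psi(r,r)$ is the norm to be bounded.

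*Step* 1: *the finest partitions.* Write $l=l_0$ and $\phi_i=1+e_i^2$. Let $\chi_i$ indicate that $X_i$ lies in one of the cells, and let $\chi_{ij}$ indicate that $X_i$ and $X_j$ lie in the same one. Then

$$|\langle S_I,T_J\rangle|\leq C\sum_{i\in I,\,j\in J}(\phi_i\phi_j\chi_{ij}+b\phi_i\chi_i+b\phi_j\chi_j+bh).$$

By Conditions 1 and 3, $E(\phi_i\phi_j\chi_{ij}\phi_{i'}\phi_{j'}\chi_{i'j'})$ is $O(bh)$, $O(b^2h)$ or $O(b^2h^2)$ according as there are two, three or four distinct indices. Similarly, $E(\sum_{i\in I}\phi_i\chi_i)^2\leq C(lh+l^2h^2)$. Since $lh\geq1$, it follows that $E\langle S_I,T_J\rangle^2\leq C(l^2bh+l^4b^2h^2)$. There are $O(n^2/l^2)$ pairs $(I,J)$, so

$$\Psi(0,0)\leq C\{(n^2bh)^{1/2}+n^2bh\,\delta\}.\tag{A2·3}$$

*Step* 2: *an operator norm.* Suppose that $l_r<n/4$. Let $G$ be the matrix with rows $S_I^{\rm T}$, for the partition at level $r$ or $r+1$, and put $\Lambda=l_{r+1}h+nb$. Apply Lemma 2 to the matrices $S_IS_I^{\rm T}$, separately for odd-numbered and even-numbered intervals. Its hypothesis holds because $\rho(l_0)\to0$. By (A2·2) and the bound on the number of cells,

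$$E\|G\|^{2q}\leq C_qn^4\Lambda^q\qquad(q=4,5,\ldots).\tag{A2·4}$$

The same holds for the matrix with rows $T_J^{\rm T}$.

*Step* 3: *merging intervals.* We use a martingale approximation in the manner of Gordin (1969). Take $G$ at level $r$. For $J$ at level $r$, let $d_J$ be the conditional mean of $T_J$ given the observations before time $\min J-l_r$. These observations determine $G$, and also $T_{J'}$ for every earlier interval $J'$ of the same parity. Hence the vectors $G(T_J-d_J)$ of one parity are orthogonal in $L^2$, and $E\|G(T_J-d_J)\|^2\leq E\|GT_J\|^2$. An interval at level $r+1$ contains at most $R$ intervals $J$, so

$$\Psi(r,r+1)\leq2^{1/2}\Psi(r,r)+\Big\{R\sum_JE(\|G\|^2\|d_J\|^2)\Big\}^{1/2}.\tag{A2·5}$$

Applying Condition 4 to each coordinate gives $E\|d_J\|^2\leq Cl_r^{1-2\gamma}h$, while (A2·2) gives $E\|d_J\|^4\leq C(l_rh)^2$. Now

$$\|G\|^2\leq n^{\epsilon/2}\Lambda+\|G\|^{2q+2}(n^{\epsilon/2}\Lambda)^{-q}.$$

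By (A2·4) and the Cauchy–Schwarz inequality,

$$E(\|G\|^2\|d_J\|^2)\leq C\Lambda l_rh\,(n^{\epsilon/2}l_r^{-2\gamma}+n^{2-q\epsilon/2}).$$

For $q$ large the second term in parentheses is below the first. As there are $O(n/l_r)$ intervals $J$, the last term of (A2·5) is at most

$$Cn^\epsilon l_r^{-\gamma}\{nh(l_rh+nb)\}^{1/2}\leq Cn^2bh\Big\{\frac{n^{\epsilon-1-\gamma}}{b}\Big(\frac{l_r}n\Big)^{1/2-\gamma}+\frac{n^\epsilon l_r^{-\gamma}}{(n^2bh)^{1/2}}\Big\}.$$

This is at most $Cn^2bh\Delta$, because $\delta\leq l_r/n\leq1$ and $l_r\geq n^{c_1}$.

Reversing time, and taking for $G$ the matrix with rows $T_J^{\rm T}$ at level $r+1$, we bound $\Psi(r+1,r+1)$ in terms of $\Psi(r,r+1)$ in the same way. Thus

$$\Psi(r+1,r+1)\leq2\Psi(r,r)+Cn^2bh\Delta.$$

A bounded number of iterations, starting from (A2·3), completes the proof. □

**LEMMA 4.** *Assume Conditions 1–4 and* (A2·1), *and put*

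$$V_i=W^*(X_i/h)\{e_i^2-\sigma^2(X_i)\},\qquad Z_n=\int W^*(t)\sigma^2(ht)\,dt+\frac1{nh\,p(0)}\sum_{i=1}^nV_i.$$

*With $\varepsilon_n=h^\nu+(nh)^{-1/2}$, we have $Z_n=\sigma^2(0)+O_p(\varepsilon_n)$ and $\tilde\sigma^2=Z_n+o_p(\varepsilon_n)$. If $\Delta\to0$, then*

$$\hat\sigma^2=Z_n+o_p(\varepsilon_n)+O_p(b^{2s}+\Delta).$$

*Over $\mathcal P_\beta$, we may replace $\Delta$ by $(n^2bh)^{-1/2}$.*

*Proof.* Let $\sigma_0^2(z)=\alpha_0^{\rm T}u(z/h)$ be the Taylor polynomial of $\sigma^2$ of degree $d$ at $0$, and put $r=\sigma^2-\sigma_0^2$. On $[-2h,2h]$, the function $r$ is $O(h^\nu)$ and has Lipschitz constant $O(h^{\nu-1})$. Define

$$\Xi=\int w(t)r(ht)\,dt+\frac1{nh\,p(0)}\sum_{i=1}^nw(X_i/h)\{e_i^2-\sigma^2(X_i)\}.$$

Then $Z_n-\sigma^2(0)$ is the first coordinate of $\Gamma^{-1}\Xi$, and $\Xi=O_p(\varepsilon_n)$ by Lemma 1. By the same lemma, the normal equations of (2·1), divided by $nh$, are

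$$\{p(0)\Gamma+o_p(1)\}(\alpha-\alpha_0)=p(0)\Xi+o_p(h^\nu).$$

This proves the assertion about $\tilde\sigma^2$.

For admissible $f$ and $g$, put $\mathcal B(f,g)=8(n^2bh)^{-1}\sum_\Pi\langle f_i,g_j\rangle$. Centring both factors and applying Lemma 3, we obtain

$$\mathcal B(f,g)=\frac{\langle Ef,Eg\rangle}{bh}+\frac2{nbh}\sum_{i\leq n/2}\langle f_i-Ef,Eg\rangle+\frac2{nbh}\sum_{j>n/2}\langle Ef,g_j-Eg\rangle+O_p(\Delta).\tag{A2·6}$$

By Lemma 1, the second term is $O_p\{(nh)^{-1/2}b^{-1}\max_c|Eg^c|\}$, and the third satisfies the same bound with $f$ in place of $g$. Let $\iota=(1_c)$ and $p_c=E1_c(X_i)=b\{p(0)+O(h)\}$.

Multiply the normal equations of (2·2) for $\alpha-\alpha_0$ by $8/(n^2bh)$. By (A2·6), their matrix is $p(0)^2\Gamma+o_p(1)$. Their right-hand side, read one coordinate of $w$ at a time, is $\mathcal B(f,\iota)+\mathcal B(\iota,f)-\mathcal B(\bar g,g)$, where

$$g^c=\{Y-m(cb)\}1_c(X),\qquad\bar g^c=w(cb/h)g^c,$$

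$$f^c=\tfrac12w(cb/h)[\{Y-m(cb)\}^2-\sigma_0^2(cb)]1_c(X).$$

By (1·1), Condition 2 and the inequality $b\leq b^{2s}$,

$$Eg^c=O(b^{1+s}),\qquad Ef^c=\tfrac12w(cb/h)p_c\{r(cb)+O(b^{2s})\}.$$

The constant terms from (A2·6) therefore add up to $p(0)^2\int w(t)r(ht)\,dt+o(h^\nu)+O(b^{2s})$.

The linear terms are $o_p\{(nh)^{-1/2}\}$, except for the two in which $f_i-Ef$ is paired with $E\iota$. These two add up to $(nh)^{-1}\sum_{i=1}^n(F_i-EF)$, where $F=2\sum_cf^cp_c/b$. Since $w$ and $p$ are Lipschitz and $b=o(h)$,

$$E\|F-p(0)w(X/h)\{e^2-\sigma^2(X)\}\|^2=o(h).$$

By Lemma 1, the right-hand side of the normal equations is thus $p(0)^2\Xi+o_p(\varepsilon_n)+O_p(b^{2s}+\Delta)$, and the result follows. For $\mathcal P_\beta$, use the last assertion of Lemma 3 in (A2·6). □

We turn to the processes of § 4.

**LEMMA 5.** *Both versions of Example 1 satisfy $\rho(j)\leq2a^2Nb\,e^{-j/N}$. If $K=Nb\leq1$, then for every integer $q\geq1$ both versions of Example 2 satisfy*

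$$\rho(j)\leq C_qe^{-j/(2N)}(a^2K^{3/2}+b^2N\ell+K^q)+2e^{-j/\ell}b(N\ell)^{1/2}.\tag{A2·7}$$

*Proof. Step* 1: *reduction to sets of sites.* Call the $j$ links and $j-1$ times between $0$ and $j$ the gap. Let $\omega$ consist of the covariates and marks up to time $0$, together with the $\zeta$'s of pairs of blocks that both meet $(-\infty,0]$, the blocks being numbered backwards. Define $\omega'$ symmetrically from time $j$ onwards. At most one block meets both half-lines, so no $\zeta$ occurs in both collections. Consequently $\omega$, $\omega'$, the marks in the gap and the covariates in the gap are mutually independent.

Condition on all covariates, marks and $\zeta$'s, but not on redrawn signs. The sites are then independent. By the averaging property of (4·4), the law of the past outcomes at a site depends only on $\omega$, and the law of its future outcomes only on $\omega'$. Let $H_c$ be the conditional covariance form between centred functions of the past outcomes and centred functions of the future outcomes at site $c$. Its norm is at most one.

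Let $F$ and $G$ be square-integrable functions of the observed past and future. Given $\omega$ and $\omega'$ respectively, take their orthogonal Hoeffding decompositions $F=\sum_UF_U$ and $G=\sum_UG_U$ over finite sets $U$ of sites. Terms with different sets are conditionally orthogonal, and $F_\emptyset$ and $G_\emptyset$ are independent. The conditional mean of $F_UG_U$ is the value at $(F_U,G_U)$ of the form $\bigotimes_{c\in U}H_c$. Put

$$t_U=\Big\|E\Big(\bigotimes_{c\in U}H_c\ \Big|\ \omega,\omega'\Big)\Big\|.$$

The Cauchy–Schwarz inequality and the independence of $\omega$ and $\omega'$ give $|E(F_UG_U)|\leq(Et_U^2\,EF_U^2\,EG_U^2)^{1/2}$. Summing over $U$, we obtain

$$\rho(j)^2\leq\sup_{U\neq\emptyset}Et_U^2.\tag{A2·8}$$

*Step* 2: *one site.* Let $k_c$ count the visits to $c$ at times $i\leq0$ in the epoch of time $0$, and let $k_c'$ count those at times $i\geq j$ in the epoch of time $j$. The number of such times on either side is geometric with mean $N$. Hence the $r$th factorial moments of $k_c$ and $k_c'$ are at most $r!(Nb)^r$.

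We have $H_c=0$ if $k_ck_c'=0$ or if the gap contains a reset. Otherwise let $y$ and $y'$ be the outcomes of these visits, and let $\chi_c$ indicate that $c$ is not visited in the gap. When $\chi_c=1$, let $\tau$ be the coupling between the last past visit and the first future visit. By (4·4), given the sign $\theta$, the joint law of $(y,y')$ has density $1+\chi_c\tau z_\theta z_\theta'$ with respect to the product of its marginals. Here $z_\theta=y_{k_c}/R_{k_c}$, and $z_\theta'$ is defined from $y'$ in reversed order. Both are bounded by $2$.

Write $E_\theta$ for expectation given $\theta$. For centred $f$ and $g$, the fixed version has

$$H_c(f,g)=\chi_c\tau E_\theta(fz_\theta)E_\theta(gz_\theta').$$

With $\mu=E(\theta\mid y)$ and $\mu'=E(\theta\mid y')$, the redrawn version has

$$H_c(f,g)=E(f\mu)E(g\mu')+\tfrac12\chi_c\tau\sum_{\theta=\pm1}E_\theta(fz_\theta)E_\theta(gz_\theta').\tag{A2·9}$$

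Note that $\mu=(D_1-D_{-1})/(D_1+D_{-1})$.

In Example 1 we have $\tau=0$, and subadditivity of the squared Hellinger distance gives

$$E\mu^2\leq2^{-k_c}\sum_y(D_1^{1/2}-D_{-1}^{1/2})^2\leq2a^2k_c.$$

Hence $t_U\leq2e^{-j/N}a^2(k_ck_c')^{1/2}$ for any $c\in U$, and (A2·8) proves the first assertion.

In Example 2, differentiating (4·5) with respect to $a\theta\in[-a,a]$ shows by induction that each $R_i$ has derivative at most $2$ in absolute value. Thus $|\mu|\leq\frac12|\log(D_1/D_{-1})|\leq4ak_c$.

Let $\bar H_c$ be obtained from $H_c$ by replacing $\tau$ by $0$ in the fixed version and by $-a^2$ in the redrawn version. In the fixed version $\bar H_c=0$. In the redrawn version (A2·9) gives $\|\bar H_c\|\leq20a^2k_ck_c'$. If moreover $k_c=k_c'=1$, then $\mu=ay$ and $E_\theta(fz_\theta)=E(fy)$, so that

$$\bar H_c(f,g)=a^2(1-\chi_c)E(fy)E(gy').\tag{A2·10}$$

*Step* 3: *averaging a coupling.* Fix $U$ and $c\in U$. We have $t_U=0$ unless $k_xk_x'>0$ for all $x\in U$. When $k_xk_x'>0$, let $I_x$ and $J_x$ be the blocks of the last past visit and the first future visit to $x$. Define two events, both determined by $(\omega,\omega')$:

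(a) $\mathcal A_1$ is the event that $k_ck_c'>0$ and that $0\in I_c$ or $j\in J_c$;

(b) $\mathcal A_2$ is the event that $k_xk_x'>0$ for all $x\in U$ and that $(I_x,J_x)=(I_c,J_c)$ for some $x\in U\setminus\{c\}$ with the parity of $c$.

Consider the $\zeta$ attached to $(I_c,J_c)$ and the parity of $c$. Unless $\mathcal A_1$ occurs and the gap has no break, this variable exists and belongs to neither $\omega$ nor $\omega'$. If in addition $\mathcal A_2$ fails, it enters the tensor product only through $H_c$, which is affine in it. Averaging over it then replaces $H_c$ by $\bar H_c$. The other factors have norm at most one, and ${\rm pr}(\chi_c=0)\leq jb$. By (A2·10),

$$t_U\leq e^{-j/\ell}1_{\mathcal A_1}+e^{-j/N}\{1_{\mathcal A_2}+20a^2k_ck_c'1(k_ck_c'>1)+a^2jb\,1(k_ck_c'=1)\}.$$

The factorial moment bounds give $E\{(k_ck_c')^21(k_ck_c'>1)\}\leq CK^3$ and ${\rm pr}(k_ck_c'=1)\leq K^2$. Also ${\rm pr}(\mathcal A_1)\leq2(\ell b)(Nb)$.

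It remains to bound ${\rm pr}(\mathcal A_2)$. The expected number of ordered pairs of distinct past times that share a block and lie in the epoch of time $0$ is at most $2N\ell$, and likewise for the future. Sites of equal parity are visited at distinct times, so ${\rm pr}(\mathcal A_2)\leq2q(2b^2N\ell)^2$ if $|U|\leq2q$. If $|U|>2q$, then $U$ contains $q$ sites of equal parity. All of them must be visited on both sides, so ${\rm pr}(\mathcal A_2)\leq(q!K^q)^2$.

Substituting these bounds in (A2·8), and using $jb=Kj/N$, gives (A2·7). □

*Proof of Theorem* 1. For (ii), apply Lemma 4 with $\delta=n^{-\kappa'}$, so that $h^\nu=b^{2s}=\delta$. The inequalities $\kappa'\leq\kappa_1$ and $\kappa'\leq\kappa_2$ are equivalent to $(nh)^{-1/2}\leq\delta$ and $(n^2bh)^{-1/2}\leq\delta$. Together with $2s<\nu$, they imply (A2·1). The inequality $\kappa'<\kappa_3$ is equivalent to

$$\kappa'\{1+(2s)^{-1}+(\gamma-\tfrac12)_+\}<1+\gamma,$$

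so the last term of $\Delta$ is at most $\delta$ for small $\epsilon$. This proves (ii), and also the upper bound in (iii), where that term is absent.

For (i) we use Le Cam's method. It suffices to find two mixtures of members of $\mathcal P$, on each of which $\sigma^2(0)$ is constant, such that the two values differ by a multiple of $n^{-\kappa}$ and the laws of the sample are within $1/2$ in total variation.

Below, $c_0>0$ is a small constant, and $\varphi$ is a smooth function supported in $[-1,1]$ with $0\leq\varphi\leq\varphi(0)=1$. The design is always independent and uniform. Processes of the form (4·1) satisfy Conditions 1 and 3. The function (4·2) satisfies Condition 2, because $|m(y)-m(z)|\leq3a\min(1,|y-z|/b)\leq3|y-z|^s$.

*Case* (a): $\kappa=\kappa_1$. Take independent normal responses with mean zero and variance $1$ or $1-c_0h^\nu\varphi(z/h)$, where $h=n^{-1/(2\nu+1)}$. The Kullback–Leibler divergence between the samples is at most $Cc_0^2$.

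*Case* (b): $\kappa=\kappa_2$. Put $h=n^{-\kappa_2/\nu}$ and $b=c_0n^{-\kappa_2/(2s)}$. Use (4·1) with outcomes that are independent given the design and have means $a\varphi(X_i/h)\theta_c$. The observations are independent, $\sigma^2(z)=1-a^2\varphi^2(z/h)$, and Condition 2 holds for small $c_0$ because $b=o(h)$.

Compare the uniform mixture over $\theta$ with the process whose outcomes are independent and fair, for which $\sigma^2\equiv1$. Even if the outcomes are observed, the second moment of the likelihood ratio is

$$E\Big[1+\sum_c\{A_c(\xi_c+\xi_{c+1})+A_c'\xi_c\xi_{c+1}\}\Big]^n.$$

Here the $\xi_c$ are independent fair signs, $A_c=E\{a^2\varphi^2(X/h)1_c(X)\}$ and $A_c'=E\{a^4\varphi^4(X/h)1_c(X)\}$. These coefficients are at most $a^2b$, and $O(h/b)$ of them are nonzero. The products $\xi_c\xi_{c+1}$ also form a sequence of independent fair signs. The inequalities $1+t\leq e^t$ and $\cosh t\leq e^{t^2/2}$, with the Cauchy–Schwarz inequality, bound the second moment by

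$$\exp(Cn^2a^4bh)=\exp(Cc_0^{1+4s}).$$

This is close to one for small $c_0$. Cases (a) and (b) use independent data, so they also prove the lower bound in (iii).

*Case* (c): $\kappa=\kappa_3$ and $\gamma\leq1/2$. Use Example 1 with $N=4n$ and $b=N^{-(1+\gamma)/(1+2s)}$, so that $a^2=N^{-\kappa_3}$. Lemma 5 gives $\rho(j)\leq2N^{-\gamma}e^{-j/N}\leq2j^{-\gamma}$. Compare the redrawn version with the uniform mixture of the fixed versions. Their laws coincide given that the sample contains no reset, so their distance is at most $n/N=1/4$.

*Case* (d): $\kappa_3<\min(\kappa_1,\kappa_2)$ and $\gamma>1/2$. Here $\kappa_3<4s/(4s+1)$, which is equivalent to $\gamma<1-2s$. It follows that $\gamma<1$ and

$$\kappa_3<\frac{2-2\gamma}{3-2\gamma}\leq\frac{2\gamma}{6\gamma-1}<\frac12,\tag{A2·11}$$

the middle inequality being equivalent to $(2\gamma-1)^2\geq0$. Put $\delta=n^{-\kappa_3}$, and use Example 2 with

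$$N=4n,\qquad\ell=n\delta,\qquad b=c_0\delta^{1/(2s)}=c_0n^{-1-\gamma}\delta^{-1/2-\gamma}.$$

We bound the terms of (A2·7) in turn. First, $b(N\ell)^{1/2}=2c_0\ell^{-\gamma}$. Secondly, $b^2N\ell\leq4c_0^2n^{-\gamma}$, because $\ell\geq n^{1/2}$. Thirdly, $K\leq4c_0n^{1/4-\gamma/2}$, so that $K\leq1$ and $K^q\leq c_0n^{-\gamma}$ for a fixed large $q$. Finally, by (A2·11),

$$a^2K^{3/2}\leq8c_0n^{-3\gamma/2+\kappa_3(6\gamma-1)/4}\leq8c_0n^{-\gamma}.$$

Hence $\rho(j)\leq Cc_0j^{-\gamma}$ for both versions, and Condition 4 holds for small $c_0$.

Again compare the redrawn version with the uniform mixture of the fixed versions. Condition on the marks, and suppose that the sample contains no reset and $M$ breaks. By the averaging property of (4·4), the two samples are generated by the same rule from the design, one set of fair signs and $M(M+1)$ independent couplings. The laws of these couplings differ by a shift of $a^2$.

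The square root of the density of $\zeta$ is Lipschitz, so each coupling contributes at most $Ca^4$ to the squared Hellinger distance. Since $E\{M(M+1)\}\leq3(n/\ell)^2$, the total variation distance is at most

$$n/N+Ca^2n/\ell=\tfrac14+Cc_0^{2s}\leq\tfrac12.$$

The variances differ by $a^2=c_0^{2s}n^{-\kappa_3}$, which completes the proof. □

*Proof of Theorem* 2. For the positive part of (i), replace $\gamma$ by $\min(\gamma,\kappa_1)$. This can only enlarge $\mathcal P$, and it leaves $s^*$ unchanged. The condition on $\lambda$ becomes $\kappa_1/(2s)<\lambda<1+\gamma-\kappa_1\leq1$.

Apply Lemma 4 with $\delta=(nh)^{-1}$. Condition (A2·1) holds because $1/(2\nu+1)\leq\kappa_1<\lambda<1$. For small $\epsilon$, each of $b^{2s}$, $(n^2bh)^{-1/2}$, $\delta$ and $n^{\epsilon-1-\gamma}/b$ is $o(n^{-\kappa_1})$, as required. For (ii) only the first two quantities occur, and $\kappa_1/(2s)<\lambda<1$ suffices.

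If $s<\kappa_1/2$, then $\kappa_2<\kappa_1$. If $\kappa_1/2\leq s<s^*$, then $\gamma<\kappa_1<1/2$ and $\kappa_3<\kappa_1$. The negative statements therefore follow from Theorem 1.

For (iii), by Lemma 4 it suffices to treat $\sum V_i$. The argument is of a standard kind; compare Bradley (1983). We have $EV_i=0$ and $EV_i^2=h\{p(0)v(0)\int(W^*)^2+o(1)\}$. Conditions 1 and 3 give $|E(V_iV_j)|\leq Ch^2$ for $i\neq j$.

Consider the covariance between the sums over two adjacent intervals of length at most $k$. It is $O(k^2h^2)$ by the last bound. It is also $O(hk^{1-c_2})$ with $c_2=\min(1/4,\gamma/2)$, as is seen by separating the first $\lceil k^{1/2}\rceil$ terms of the second sum and applying Lemma 1 and Condition 4. Dyadic splitting therefore gives, uniformly in $l$,

$$|{\rm var}(V_1+\cdots+V_l)-lEV_1^2|\leq Clh\sum_{i\geq0}\min(2^ih,2^{-c_2i})=o(lh).$$

Divide the sample into $k=\lfloor\log n\rfloor$ equal blocks separated by gaps of length $\lfloor n^{1/2}\rfloor$. By Lemma 1, the omitted terms contribute $o_p\{(nh)^{1/2}\}$. The characteristic function of the sum over the blocks differs from that for independent blocks by $O\{k\rho(\lfloor n^{1/2}\rfloor)\}=o(1)$. By Lemma 1 again, the fourth moments of the block sums add up to $O\{(nh)^2/k\}$, so Lyapunov's theorem applies. □

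*Proof of Theorem* 3. Consider the processes of Example 3. Their responses are bounded by $2^{1/2}$, and their regression functions have Hölder constant at most $3$. Their conditional variances are constant, and changing component $k$ from redrawn to fixed lowers the variance by $4^{-k}N_k^{-\kappa_3}$.

The derivation of (A2·8) applies with the countable set of sites $(k,c)$, if $\omega$ and $\omega'$ include the marks of all components. For any nonempty $U$, choose a site $(k,c)\in U$ and bound the other factors by one. As in Step 2 of Lemma 5,

$$(Et_U^2)^{1/2}\leq2N_k^{-\gamma}e^{-j/N_k}\leq2j^{-\gamma}.$$

Thus all these processes belong to $\mathcal P$.

Place a prior on them by letting each component independently be redrawn with probability $1/2$, and otherwise fixed with uniformly chosen signs. Condition on the choices for all components other than $k$. As in Case (c), the two remaining laws of the first $n_k$ observations are within $n_k/N_k=1/k$ in total variation. Their variances differ by $n_k^{-\kappa_3-o(1)}$, which exceeds $2n_k^{-\kappa'}$ for large $k$.

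For such $k$, the prior mean of ${\rm pr}\{|T_{n_k}-\sigma^2(0)|>n_k^{-\kappa'}\}$ is therefore at least $(1-1/k)/2$. By the reverse Fatou lemma, the upper limit of these probabilities has prior mean at least $1/2$. It is therefore at least $1/2$ for some process. □
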